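\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\title{A Rotation and Its Inverse:\\ A Short Proof of the ReenGAGE Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A goal-conditioned critic can be trained to match both the value of its
Bellman target and the gradient of that target with respect to the goal.
\citet{LF} introduced this method, ReenGAGE, and gave two classes of
environments in which it learns an unknown rotation of $\R^d$ from $O(d)$
replay transitions, whereas DDPG needs $\Omega(d^2)$. We give a short,
self-contained proof of both separations. A symmetry of the action space
removes the Bellman algebra. One skew-symmetric matrix then yields a rotation
that DDPG cannot tell from its inverse, whenever there are fewer than
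$d(d-1)/2$ transitions. We also show that the same lower bound holds for every
individual environment when the actions are in general position.
\end{abstract}

\section{Introduction}
In goal-conditioned reinforcement learning, the Bellman equation holds for all
goals at once, so it can be differentiated in the goal. ReenGAGE \citep{LF}
adds the differentiated equation to the critic loss of DDPG \citep{DDPG}. The
main theoretical result of \citet{LF}, their Propositions 1 and 2, is that this
can reduce the number of replay transitions needed from quadratic to linear in
the dimension.

The original proof expands four Bellman errors, one for each loss in each
class of environments, and ends by counting the degrees of freedom of an
orthogonal matrix. The count gives the right order, but it needs
justification: as few as $d$ of the scalar equations in question can determine
the matrix (Section~\ref{sec:gp}). This note contributes the following:
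\begin{enumerate}
\item We replace all four expansions by one observation: \textbf{the target
does not depend on the target parameter}, so it already equals the true
Q-function.
\item We replace the nonlinear count by \textbf{an explicit pair of
rotations}, $\sqrt{I+K^2}\pm K$. Their difference is linear in $K$, so the
lower bound reduces to solving a homogeneous linear system.
\item The original statement does not say whether the lower bound concerns the
worst environment or each environment. The explicit pair proves the first
reading, and \textbf{a short fixed-point argument proves the second}.
\end{enumerate}
The appendix contains complete proofs. They use no result of \citet{LF} and no
dimension theory of manifolds or varieties.

\section{Preliminaries and Notation}
Fix a discount $\gamma\in(0,1)$ and a weight $\alpha>0$. Goals are nonzero
vectors $g\in\R^d$, and actions $a$ lie in the closed unit ball of $\R^d$. We
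write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. An
environment has a reward function $R$ and deterministic dynamics
$\mathcal T_U$, indexed by an unknown orthogonal matrix $U$. All results hold
equally if matrices are restricted to determinant one.

The model class is that of \citet{LF}. For orthogonal $V$, let $Q_V(s,a,g)$ be
the supremum of $\sum_{t\ge0}\gamma^tR(s_{t+1},g)$ under $\mathcal T_V$, given
initial state $s$ and first action $a$. The policy $\pi_V$ is greedy for $Q_V$.
With current parameter $V$ and target parameter $W$, a transition $(s,a,s',g)$
with $s'=\mathcal T_U(s,a)$ has residual
\begin{equation}\label{eq:delta}
\delta=Q_V(s,a,g)-\big[R(s',g)+\gamma Q_W(s',\pi_W(s',g),g)\big].
\end{equation}
Up to normalization, the three losses are the following sums over the replay
buffer:
\begin{align*}
\mathcal L_{\rm DDPG}&=\textstyle\sum\delta^2,\\
\mathcal L_{\rm ReenGAGE}&=\textstyle\sum\big(\delta^2+\alpha\|\nabla_g\delta\|^2\big),\\
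\mathcal L^{\rm sparse}_{\rm ReenGAGE}&=\textstyle\sum\big(\delta^2+
\alpha\,\mathbf 1_{R(s',g)=0}\,\|\nabla_g(\delta+R(s',g))\|^2\big).
\end{align*}
The last loss uses no reward gradient, since $R$ cancels in $\delta+R$. We say
that a loss \emph{learns} $U$ if $V=U$ is its only minimizer. The choice of $W$
will turn out to be irrelevant.

\section{Learning Efficiency}
\subsection{Dense Reward Example}
The first class of \citet{LF} is given by:
\begin{itemize}
\item states $s\in\R^d$ and reward $R(s,g)=g^Ts$;
\item dynamics $\mathcal T_U(s,a)=s+Ua$.
\end{itemize}

\begin{proposition}\label{prop:dense}
Consider a buffer with actions $a_1,\dots,a_m$ and goals $g_1,\dots,g_m$.
\begin{enumerate}
\item[(a)] If the actions span $\R^d$, the ReenGAGE loss learns $U$. Thus $d$
transitions in general position suffice.
\item[(b)] Let $m<d(d-1)/2$. For any actions and goals, there is a rotation $U$
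such that, in environment $U$, both $U$ and $U^{-1}\ne U$ minimize the DDPG
loss.
\item[(c)] Let $m<d(d-1)/2$. For every $U$ and any goals, the DDPG loss fails
to learn $U$ whenever the actions are in general position. Precisely, there is
a nonzero polynomial $p$, depending on $U$ and the goals, such that it fails
whenever $p(a_1,\dots,a_m)\neq0$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) give the separation in the usual worst-case sense. Part (c)
shows that failure is also typical: it has probability one if, given $U$ and
the goals, the actions have a joint density.

Failing to learn $U$ means failing to learn the optimal policy. Indeed, we will
see that $\pi_V(s,g)=V^Tg/\|g\|$, so any $V\ne U$ acts suboptimally for some
goal. For the pair in (b), there is a goal at which the two policies choose
opposite actions.

\subsection{Sparse Reward Case}
The second class delays each reward by one step:
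\begin{itemize}
\item states $s=(s^1;s^2)\in\R^d\times\R^d$ and reward $R(s,g)=g^Ts^1$;
\item if $s^1\ne0$, then $\mathcal T_U(s,a)=(0;s^1+Ua)$, and we call the
transition \emph{active};
\item if $s^1=0$, then $\mathcal T_U(s,a)=(s^2;0)$, and we call it \emph{idle}.
\end{itemize}
Like \citet{LF}, we take the buffer's states to be in general position. All we
use is that $\|s^1\|\ne\|a\|$ for its active transitions.

\begin{proposition}\label{prop:sparse}
Proposition~\ref{prop:dense} holds for the sparse class and the sparse ReenGAGE
loss, with $(a_i,g_i)_{i\le m}$ taken from the active transitions. The buffer
may contain any number of idle transitions.
\end{proposition}

Active and idle transitions alternate along any trajectory that avoids the zero
state. So ReenGAGE needs only $2d$ transitions in general position when half of
the buffer is active, as in \citet{LF}. DDPG still needs at least $d(d-1)/2$.

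\subsection{The Role of General Position}\label{sec:gp}
In both classes, the DDPG loss is minimized exactly when
\begin{equation}\label{eq:system}
g_i^T(V-U)a_i=0\qquad(i=1,\dots,m),
\end{equation}
as shown in the appendix. Suppose that $a_1,\dots,a_d$ is a basis and
$g_i=Ua_i$. Orthogonality gives
\[
g_i^T(V-U)a_i=-\tfrac12\|(V-U)a_i\|^2,
\]
so these $d$ equations force $V=U$, although $d<d(d-1)/2$ for $d\ge4$. Hence no
lower bound can cover all environments and all buffers simultaneously. One must
either let $U$ depend on the actions and goals, as in (b), or read general
position relative to $U$ and the goals, as in (c).

\section{Related Works}
The closest work is \citet{LF}. The environments, the separation, the formula
for $Q_V$, the reduction to \eqref{eq:system} and the spanning argument for (a)
are due to them. Our contributions are the shorter route to that reduction and
the proofs of (b) and (c). Earlier, \citet{Sobolev} studied how derivative
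matching improves data efficiency in supervised learning.

Systems such as \eqref{eq:system} are studied in matrix recovery, where seeking
a difference of two candidates in the kernel of the measurements is standard.
\citet[Lemma 3.2]{RWX} use the implicit function and rank theorems to show that
a $C^1$ map to a space of lower dimension is not almost everywhere injective.
This gives another route to non-uniqueness, though not to an explicit pair.
\citet{BGMV} treat generic linear measurements of algebraic varieties.
\citet{GGU} note that measurements tailored to the unknown point can beat the
dimension count, as happens in Section~\ref{sec:gp}.

Our tools are classical. The pair $\sqrt{I+K^2}\pm K$ adapts the familiar way
of writing a self-adjoint contraction $H$ as the average of the unitaries
$H\pm i\sqrt{I-H^2}$. Part (c) uses the transform of \citet{Cayley}, together
with the contraction argument familiar from proofs of the implicit function
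theorem.

\section{Limitations and Conclusion}
Like the original propositions, these results concern exact minimizers in a
correctly specified model class. They say nothing about optimization or neural
critics. The lower bounds also do not cover actions chosen using knowledge of
$U$: the buffer in Section~\ref{sec:gp} is one that an optimal policy could
generate.

Within this setting, the separation is a matter of linear algebra. ReenGAGE
must pin down a linear map on $d$ basis vectors. DDPG must rule out every
nonzero skew-symmetric matrix, at the rate of one linear equation per
transition.

\appendix
\section{Proofs}
\subsection{Proposition~\ref{prop:dense} (Dense rewards)}
\subsubsection*{Problem setting}
Every orthogonal matrix maps the action ball onto itself. So all environments
in the class allow the same state sequences, and they have the same optimal
state values. We may therefore replace $W$ by $U$ in \eqref{eq:delta}. By
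Bellman's equation the bracket is then $Q_U(s,a,g)$, so
\begin{equation}\label{eq:sym}
\delta=Q_V(s,a,g)-Q_U(s,a,g).
\end{equation}
After the first action, every reward is maximized by taking unit steps in the
direction of $g$. Thus
\begin{equation}\label{eq:Q}
Q_V(s,a,g)=\sum_{k\ge0}w_k\big(g^T(x+Va)+k\|g\|\big),
\qquad x=s,\quad w_k=\gamma^k.
\end{equation}
In particular, $\pi_V(s,g)=V^Tg/\|g\|$. With $c=\sum_kw_k>0$, we get
\begin{equation}\label{eq:res}
\delta=c\,g^T(V-U)a,\qquad \nabla_g\delta=c\,(V-U)a.
\end{equation}
Both losses vanish at $V=U$, so their minimizers are their zeros. For DDPG,
these are the orthogonal solutions of \eqref{eq:system}.

\subsubsection*{Analysis}
\paragraph{(a)} A zero of the ReenGAGE loss satisfies $(V-U)a_i=0$ for all $i$.
If the $a_i$ span $\R^d$, then $V=U$.

\paragraph{(b)} A skew-symmetric matrix has $d(d-1)/2>m$ free entries. So the
$m$ homogeneous linear equations $g_i^TKa_i=0$ have a nonzero skew-symmetric
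solution $K$, which we scale to $\|K\|=1$. Then $I+K^2=I-K^TK$ is positive
semidefinite. Its positive semidefinite square root $S$ is a polynomial in
$K^2$, and so commutes with $K$. Put $U=S+K$. Then
\[
U^TU=(S-K)(S+K)=S^2-K^2=I,\qquad U^{-1}-U=U^T-U=-2K\ne0.
\]
Hence $V=U^{-1}$ solves \eqref{eq:system}. Shrinking $K$ to zero joins $U$ to
$I$ through orthogonal matrices, so $\det U=1$. This proves (b).

For the remark about opposite actions, take $g\ne0$ with $K^TKg=g$. Then
$Sg=0$, so $Ug=-U^Tg$.

\paragraph{(c)} Let $A$ be the matrix with columns $a_i$, and let $Z$ be a
$d\times m$ matrix of indeterminates with columns $z_i$. Solve $g_i^TKz_i=0$ as
in (b), now over the field of rational functions of $Z$, and clear
denominators. This gives a nonzero skew-symmetric matrix $P(Z)$ of polynomials
such that
\[
g_i^TP(Z)z_i=0\qquad\text{for all $Z$ and all $i$.}
\]
Let $p(A)$ be the sum of the squared entries of $P(UA)$. It is a nonzero
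polynomial because $U$ is invertible. Assume $p(A)\ne0$.

For skew-symmetric $K$ we have $\|(I\pm K)y\|^2=\|y\|^2+\|Ky\|^2$ for all $y$.
So $\|(I+K)^{-1}\|\le1$, and $C_K=(I-K)(I+K)^{-1}$ is orthogonal. Its
determinant is one, because $I-K=(I+K)^T$. The matrix
\[
Z_K=(I+K)^{-1}UA
\]
is a bounded function of $K$. It is also Lipschitz, because
$Z_K-Z_L=(I+K)^{-1}(L-K)Z_L$. Polynomials are Lipschitz on bounded sets. So for
small $\varepsilon>0$, the map $K\mapsto\varepsilon P(Z_K)$ is a contraction of
the space of skew-symmetric matrices, and by Banach's theorem it has a fixed
point $K$. Since $P(Z_0)=P(UA)\ne0$, we have $K\ne0$.

Put $V=C_KU$, which differs from $U$ because $K\neq0$. Then $UA=(I+K)Z_K$ and
$VA=(I-K)Z_K$. Writing $z_i$ for the columns of $Z_K$, we find
\[
g_i^T(V-U)a_i=-2\,g_i^TKz_i=-2\varepsilon\,g_i^TP(Z_K)z_i=0.
\]
So $V$ is a second solution of \eqref{eq:system}. \qed

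\subsection{Proposition~\ref{prop:sparse} (Sparse rewards)}
\subsubsection*{Problem setting}
As before, all environments in the class allow the same state sequences and
have the same optimal state values. On an idle transition the action is
ignored, so $Q_V(s,a,g)$ is the optimal value of $s$ and does not depend on
$V$. Idle transitions therefore do not affect the minimizers of either loss.

On an active transition, \eqref{eq:sym} holds by the same argument as before.
Moreover, $R(s',\cdot)$ is identically zero, so the sparse ReenGAGE term equals
$\delta^2+\alpha\|\nabla_g\delta\|^2$.

\subsubsection*{Analysis}
It remains to check \eqref{eq:Q} for active transitions, now with $x=s^1$ and
$w_k=\gamma^{2k+1}$. In environment $V$, the successive rewards are
$0,\,g^Tx_0,\,0,\,g^Tx_1,\dots$, where $x_0=x+Va$ and $\|x_{k+1}-x_k\|\le1$.
So the right side of \eqref{eq:Q} is an upper bound.

The steps $x_{k+1}-x_k$ can be chosen freely in the unit ball until the walk
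hits $0$, which is absorbing. We have $x_0\ne0$ for every $V$, since
$\|s^1\|\ne\|a\|$. So the walk $x_k=x_0+kt\,g/\|g\|$ avoids $0$ for all but
countably many $t\in(0,1)$. Letting $t\to1$ through such values shows that the
upper bound is the supremum. (If $\|s^1\|>1$, this applies to every action, so
again $\pi_V(s,g)=V^Tg/\|g\|$ at such states.)

Thus \eqref{eq:res} holds on active transitions, with $c=\gamma/(1-\gamma^2)$.
The proofs of (a), (b) and (c) used nothing else about the environment, so they
apply unchanged. \qed

\end{document}
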